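# Dyson Brownian Motion from a Fixed GUE Hamiltonian: Universal Purification under Well-Spaced Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study purification in a chaotic quantum system in which nothing is redrawn in time. A single $n\times n$ Hamiltonian is taken from the Gaussian unitary ensemble (GUE), and a subsystem of fixed dimension is measured, weakly or projectively, at time intervals $\delta$. The measurement operators are Hermitian, and all outcomes are recorded and follow Born's rule. We assume that the measurement is informative and that $\delta$ exceeds a threshold independent of $n$. We prove that, for typical Hamiltonians, the maximally mixed state purifies on a time scale proportional to $n$, and that its spectrum converges to the large-size limit of the Dyson Brownian motion model of Gerbino, Le Doussal, Giachetti and De Luca. The von Neumann entropy and the higher Rényi entropies converge with all their moments. An $R$-level reference entangled with a random subspace follows the same model at the finite size $R$. These results come from a deterministic criterion for universality in unital dynamics, which involves only short records and finitely many replicas.

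## 1. Introduction

A weakly monitored many-body system stays mixed for a time exponential in its volume [2,3]. De Luca, Liu, Nahum and Zhou [4] argued by the replica method that, on this time scale, the spectrum of the density matrix obeys universal laws. Gerbino, Le Doussal, Giachetti and De Luca [1] gave a solvable representative of this regime. They monitor a new GUE observable at every instant, so that the eigenvalues perform a variant of Dyson Brownian motion (DBM), and they find its exact distribution under Born's rule. Closely related models appear in [5,6], and real and Clifford dynamics lead to other classes [7,8]. For independent factors without Born's rule, the corresponding limit is known for Ginibre matrices [9] and for unitarily invariant ensembles [10].

In these solvable models, fresh randomness at every step stands in for chaos. An actual chaotic system has one Hamiltonian, and only the outcomes are random. Measured random-matrix dynamics has been studied by field theory [11], but we know of no derivation of the DBM law for a fixed Hamiltonian. There are three obstacles.

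First, purification takes of order $n$ steps, as long as the Heisenberg time, and the state is then strongly correlated with the Hamiltonian. Such correlations matter: repeating one post-selected operator departs from the redrawn model after about $\sqrt n$ steps [12]. Second, successive outcomes generally remain correlated as $n\to\infty$, so Born's rule is not a mild reweighting of independent outcomes. Third, the replica moments grow too fast for the usual moment method to identify the law.

In this paper, we overcome these obstacles for a GUE Hamiltonian measured at a fixed, sufficiently low rate, with any fixed measurement strength. We first prove a criterion for universality that assumes no randomness or invariance of the Kraus operators. It uses 48 replicas and no analytic continuation. We then verify it for the Hamiltonian.

The main hypothesis of the criterion is a non-unitary version of the tensor product expander condition of Hastings and Harrow [13]. The idea of following the Gram matrix of a few vectors through a long product appears, for independent factors, in the work of Li, Nica and Roy [14].

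## 2. Preliminaries on Records and Averages

We write $\tau$ for the normalized trace, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. A *unital monitored system* on $\mathbb C^n$ consists of finitely many outcomes $a$, a probability vector $p_a>0$, and matrices $K_a$ with
$$\sum_a p_aK_a^\dagger K_a=\sum_a p_aK_aK_a^\dagger=1 .$$
Its Kraus operators are $\sqrt{p_a}K_a$. For a record $w=a_1\dots a_t$ of length $|w|=t$, put
$$K_w=K_{a_t}\cdots K_{a_1},\qquad E_w=K_w^\dagger K_w,\qquad z(w)=\tau(E_w).$$
The *unbiased* average $\langle\cdot\rangle_0$ takes independent outcomes of law $p$. For an initial state $\rho$, the *Born* average $\langle\cdot\rangle$ has density $\operatorname{tr}(\rho E_w)$ with respect to it. The $k$-replica transfer operator is
$$\mathcal T_k(X)=\sum_a p_a\,K_a^{\otimes k}X\,(K_a^\dagger)^{\otimes k}.$$
It acts on the operators on $(\mathbb C^n)^{\otimes k}$, with the Hilbert–Schmidt norm.

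The maximally mixed state evolves into $\rho_t=K_wK_w^\dagger/(nz(w))$. It has the same spectrum as $E_w/(nz(w))$, which is a Born martingale. The growth rate of the purity is therefore
$$\kappa_t:=n\langle\operatorname{tr}\rho_{t+1}^2-\operatorname{tr}\rho_t^2\rangle=\langle z(wa)\,\tau(\Delta_{w,a}^2)\rangle_0,\qquad \Delta_{w,a}=\frac{E_{wa}}{z(wa)}-\frac{E_w}{z(w)}. \tag{1}$$
We write $\lambda(\rho)$ for the decreasing sequence of eigenvalues, padded with zeros. The Rényi entropies are $S_q=(1-q)^{-1}\log\sum_\alpha\lambda_\alpha^q$, and $S_1$ is the von Neumann entropy.

We also use a reference system, as in [2]. Let $\sqrt R\,V_0$ be a Haar-random isometry $\mathbb C^R\to\mathbb C^n$. Start from the state $V_0V_0^\dagger$, and set
$$G_t=V_0^\dagger E_wV_0,\qquad g_t=\operatorname{tr}G_t,\qquad r_t=G_t/g_t .$$
Up to transposition, $r_t$ is the state of an $R$-level reference that was maximally entangled with the range of $V_0$. It is a Born martingale for the filtration $\mathcal F_t$ generated by $V_0$ and the first $t$ outcomes. Averages involving $r_t$ include $V_0$.

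The *DBM model of size $R$* is the matrix diffusion
$$dr=\sqrt r\,dB\sqrt r-r\operatorname{tr}(r\,dB),\qquad r(0)=1/R, \tag{2}$$
where $B$ is a Hermitian Brownian motion with $dB_{ij}dB_{kl}=\delta_{il}\delta_{jk}ds$. The coefficients are smooth on positive definite matrices, and $\log\det r$ has bounded drift and noise. The solution therefore stays positive definite and is unique. Its law is that of the unique continuous martingale with this initial value and with
$$(d\operatorname{tr}Yr)^2=Q_Y(r)\,ds,\qquad Q_Y(G):=\operatorname{tr}\big[\big(G\,(Y\operatorname{tr}G-\operatorname{tr}YG)\big)^2\big] \tag{3}$$
for all Hermitian $Y$. We call its generator $\mathcal L$. Its eigenvalues $\lambda^{(R)}(s)$ obey
$$d\lambda_\alpha=\sum_{\beta\ne\alpha}\frac{\lambda_\alpha\lambda_\beta}{\lambda_\alpha-\lambda_\beta}\,ds+\lambda_\alpha\Big(dB_\alpha-\sum_\beta\lambda_\beta\,dB_\beta\Big).$$
This is the perfect-measurement equation of [1], with $s=4\gamma t$. By the solution found there, $\lambda_\alpha=e^{y_\alpha}/\sum_\beta e^{y_\beta}$, where $y$ has density proportional to
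$$\Big(\sum_\alpha e^{y_\alpha}\Big)\prod_{\alpha<\beta}(y_\alpha-y_\beta)\sinh\frac{y_\alpha-y_\beta}2\ \prod_\alpha e^{-y_\alpha^2/2s}. \tag{4}$$

We say that a sequence of systems, with $n\to\infty$, *purifies universally on the time scale $t_*$* if the following hold under Born's rule.

- **(U1)** For each fixed $R$, the process $r_{\lfloor st_*\rfloor}$ converges in law to the solution of (2).
- **(U2)** For any finitely many $s>0$, the spectra $\lambda(\rho_{\lfloor st_*\rfloor})$ converge jointly in law, in $\ell^1$. The limit $\lambda^{(\infty)}(s)$ is the limit in law, in $\ell^2$, of $\lambda^{(R)}(s)$ as $R\to\infty$.
- **(U3)** For $s>0$ and $q\ge1$, the entropy $S_q(\rho_{\lfloor st_*\rfloor})$ converges to $S_q(\lambda^{(\infty)}(s))$, in law and with all moments.

## 3. The Model

Let $\mathbb C^n=\mathbb C^d\otimes\mathbb C^{n/d}$, with $d$ fixed. Fix finitely many nonzero Hermitian $d\times d$ matrices $O_a$ with $\sum_aO_a^2=1$. We assume that the measurement is *informative*: some $O_a^2$ is not a multiple of the identity. Weak and projective measurements of a qubit are examples.

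Let $H$ be a GUE matrix with limiting spectrum $[-2,2]$, and set
$$p_a=\tau(O_a^2),\qquad M_a=p_a^{-1/2}\,O_a\otimes1,\qquad K_a=M_aU,\qquad U=e^{-i\delta H}. \tag{5}$$

**Theorem 1.** *There is $\delta_0$, depending only on the $O_a$, with the following property. For each fixed $\delta\ge\delta_0$ there are a constant $\kappa\in(0,\infty)$ and sets $\Omega_n$ of Hamiltonians, of GUE probability tending to one, such that every sequence $H_n\in\Omega_n$ purifies universally on the time scale $t_*=n/\kappa$. The constant is $\kappa=\lim_{\ell\to\infty}\lim_{n\to\infty}\kappa_{3\ell}$, with the inner limit in probability.*

There is no average over $H$ in (U1)–(U3), and the measurement and $\delta$ enter only through $\kappa$. In particular, the finite-size solution (4) is the exact limiting law of a reference coupled to one chaotic Hamiltonian.

Theorem 1 follows from a deterministic statement.

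**Theorem 2.** *There is an absolute constant $\varepsilon>0$ with the following property. Consider a sequence of unital monitored systems with $n\to\infty$. Suppose that there are integers $1\le\ell\le n^\varepsilon$ such that*

*(a) $\|K_w\|\le n^\varepsilon$ and $z(w)\ge n^{-\varepsilon}$ whenever $|w|\le5\ell$;*

*(b) for each $k\le48$, the $(k!+1)$-th largest singular value of $\mathcal T_k^{\ell}$ is at most $n^{-10k}$;*

*(c) $\kappa_{3\ell}\ge n^{-\varepsilon}$.*

*Then the systems purify universally on any time scale $t_*\sim n/\kappa_{3\ell}$.*

Condition (b) allows only $k!$ slow modes, one for each permutation of the replicas. We prove Theorem 2 in Sections 4–6 and Theorem 1 in Section 7.

## 4. Dynamics of the Reference

In Sections 4–6 we assume (a)–(c) and take $t_*=n/\kappa_{3\ell}$. An asymptotically equivalent choice changes none of the limits. We allow any $R\le n^\varepsilon$.

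The symbol $O_*(y)$ denotes a quantity bounded by $n^{C\varepsilon}y$ for large $n$, with $C$ absolute. Finitely many such $C$ occur, and we choose $\varepsilon$ so that $C\varepsilon<1/10$ for all of them.

Throughout, $W$ is an auxiliary Haar unitary. Let $x_i=\operatorname{tr}(\Delta_iWC_iW^\dagger)$, where $\operatorname{tr}\Delta_i=0$ and $\|\Delta_i\|,\|C_i\|_1=O_*(1)$. For fixed even $j$,
$$\mathbb E_W\,x_1\cdots x_j=n^{-j/2}\sum_{\text{pairings}}\ \prod_{\{i,i'\}}\tau(\Delta_i\Delta_{i'})\operatorname{tr}(C_iC_{i'})+O_*(n^{-j/2-1}). \tag{6}$$
Indeed, in the Weingarten formula [15] the permutation contracting the $\Delta_i$ has no fixed points, and each of its cycles gives a factor $O_*(n)$. The Weingarten matrix is $n^{-j}$ times the identity, up to $O(n^{-j-1})$. In particular, each $x_i$ is $O_*(n^{-1/2})$ in every fixed $L^j$.

### 4.1. Comparison with a Haar Rotation

**Lemma 1.** *Let $P(V)$ be a polynomial in the entries of an $n\times R'$ matrix and their conjugates, homogeneous of degree $k\le48$ in each, with $R'\le R+3$. Put $\|P\|=\sup_{\|V\|_2\le1}|P(V)|$ and $\bar P(V)=\langle\mathbb E_WP(K_wWV)\rangle_0$, where $|w|=\ell$. Then, for every $V$ with $\|V\|_2\le1$,*
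$$\langle P(K_wV)\rangle_0=O_*\big(\|\bar P\|+n^{-9k}\|P\|\big).$$

*Proof.* Let $\mathcal T=\mathcal T_k^\ell$, whose norm is $O_*(1)$. Let $\Pi$ be the average of conjugation by $W^{\otimes k}$. It is the orthogonal projection onto the span of the permutation operators $\sigma$. The vectors $n^{-k/2}\sigma$ are orthonormal up to $O(1/n)$, and
$$n^{-k}\operatorname{tr}\big(\sigma^{-1}\mathcal T(\sigma')\big)=\delta_{\sigma\sigma'}\langle z(w)^k\rangle_0+O_*(1/n). \tag{7}$$
Since $\langle z^k\rangle_0\ge\langle z\rangle_0^k=1$, the operator $\mathcal N=\Pi\mathcal T\Pi$ has an inverse of norm at most 2 on the range of $\Pi$.

If $\mathcal T$ had rank $k!$, then $\mathcal T\Pi$ and $\mathcal T$ would have the same range, and $\mathcal T=\mathcal T\Pi\mathcal N^{-1}\Pi\mathcal T$ would follow. Applying this to the approximation of rank $k!$ given by (b), we obtain the identity up to $O_*(n^{-10k})$.

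Both $\mathcal T$ and $\Pi$ commute with left and right multiplication by permutations. So $\mathcal N^{-1}$ is left multiplication by $\mathcal N^{-1}(1)=\sum_\sigma c_\sigma\sigma$, with $c_\sigma=O(1)$. Hence
$$\mathcal T(X)=\sum_\sigma c_\sigma\,\mathcal T\Pi\mathcal T(\sigma X)+O_*(n^{-10k})\|X\|_2 . \tag{8}$$

Now polarize $P$ into a form in $2k$ arguments, whose norm is at most $C_k\|P\|$, and split $V$ into its columns. This writes $\langle P(K_wV)\rangle_0$ as a sum of $O_*(1)$ terms $\operatorname{tr}(B\,\mathcal T(X))$. In each, $X$ is a tensor product of rank-one matrices and $\|B\|_2\le C_kn^k\|P\|$.

The operator $\sigma X$ is again such a product. Therefore $\operatorname{tr}(B\,\mathcal T\Pi\mathcal T(\sigma X))$ is an average of values of the polarization of $\bar P$, at matrices of norm at most $n^\varepsilon$. It is $O_*(\|\bar P\|)$, and (8) gives the claim. ∎

### 4.2. Loss of Memory

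Put $\varphi_w(B)=\tau(K_w^\dagger BK_w)/z(w)$, so that $\varphi_w(E_v)=z(wv)/z(w)$.

**Lemma 2.** *Let $A$ and $B=B^\dagger$ be fixed matrices, and let $w$ be an unbiased record of length $\ell$. Then*
$$\operatorname{tr}\big[AK_w^\dagger(B-\varphi_w(B))K_w\big]=O_*(n^{-1/2})\,\|A\|_1\|B\|\quad\text{in }L^{24}.$$

*Proof.* By the singular value decomposition, it suffices to take $A=|y\rangle\langle x|$ with unit vectors, and $\|B\|=1$. Let
$$D(x,y,e)=\langle x|B|y\rangle\langle e|e\rangle-\langle x|y\rangle\langle e|B|e\rangle .$$
By (6), $\langle x|W^\dagger XW|y\rangle=\tau(X)\langle x|y\rangle+O_*(n^{-1/2})$ whenever $\|X\|=O_*(1)$. The leading terms of $D(K_wWx,K_wWy,K_wWe)$ therefore cancel.

Lemma 1, applied to $|D|^{24}$, gives $D(K_wx,K_wy,K_we)=O_*(n^{-1/2})$ in $L^{24}$. Average $e$ over an orthonormal basis and divide by $z(w)$. ∎

Given $\mathcal F_t$, the Born law of the next $5\ell$ outcomes has density at most $n^{2\varepsilon}$. Unbiased estimates on such a window thus also hold under Born's rule.

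Let $t'=\max(t-\ell,0)$. Let $w$ be the record between times $t'$ and $t$, and let $v$ be the next $j\le4\ell$ outcomes. By Lemma 2 if $t\ge\ell$, and by (6) for $V_0$ if $t<\ell$,
$$G_{t+j}=\frac{z(wv)}{z(w)}\,G_t+g_{t'}Z_{t,j},\qquad\|Z_{t,j}\|_1=O_*(n^{-1/2})\ \text{ in }L^{24}. \tag{9}$$
With probability $1-O(n^{-3})$, all the $\|Z_{t,j}\|_1$ with $t\le n^2$ are below $n^{-1/4}$. Since $z(wv)/z(w)\ge n^{-3\varepsilon}$, induction on $t$ shows that on this event
$$g_{t+j}/g_t\ge\tfrac12n^{-3\varepsilon}\qquad(t\le n^2,\ j\le4\ell). \tag{10}$$
The scalar factor in (9) disappears on normalizing, and so
$$\langle\|r_{t+1}-r_t\|_2^4\rangle=O_*(n^{-2})\qquad(t\le n^2). \tag{11}$$

### 4.3. Covariance of the Increments

The covariance is of order $1/t_*$, and here a loss of $n^{C\varepsilon}$ is not acceptable. We avoid it by applying Lemma 1 only to a polynomial that nearly vanishes.

**Lemma 3.** *Let $Y$ be Hermitian with $\|Y\|\le1$, let $4\ell\le t\le n^2$, and put $\xi=\operatorname{tr}Y(r_{t+1}-r_t)$. Then*
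$$\langle\xi^2\mid\mathcal F_{t-4\ell}\rangle=t_*^{-1}Q_Y(r_{t-4\ell})+O_*(n^{-3/2})\quad\text{in }L^1 .$$

*Proof.* Call the outcomes after time $t-3\ell$, in order, $u,v,w,a$, where $|u|=|v|=|w|=\ell$. For a record $x$ and an $n\times R$ matrix $V$, put
$$D_{x,a}(V)=\operatorname{tr}(YV^\dagger E_{xa}V)\operatorname{tr}(V^\dagger E_xV)-\operatorname{tr}(YV^\dagger E_xV)\operatorname{tr}(V^\dagger E_{xa}V),$$
$$c(x)=\frac{z(x)^3}{z(xw)^2z(xwa)}.$$
For fixed $v$, define two polynomials of degree $(4,4)$,
$$\Sigma(V)=\big\langle c(v)D_{vw,a}(V)^2\big\rangle_0^{w,a},\qquad Q(V)=Q_Y(V^\dagger E_vV).$$
The superscripts show which outcomes are averaged.

*Step 1: the Born weights.* Let $V$ be the matrix $V_0$ evolved to time $t-3\ell$ and normalized to $\|V\|_2=1$. Put $g(x)=\operatorname{tr}V^\dagger E_xV$. Born's rule gives
$$\langle\xi^2\mid\mathcal F_{t-\ell}\rangle=\frac1{g(uv)^4}\Big\langle\frac{g(uv)^3}{g(uvw)^2g(uvwa)}\,D_{vw,a}(K_uV)^2\Big\rangle_0^{w,a}.$$
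Lemma 2 for the record $w$ shows that $D=O_*(n^{-1/2})$. For the record $v$, it shows that
$$g(uvy)=g(uv)\,\frac{z(vy)}{z(v)}+O_*(n^{-1/2}),\qquad y\in\{w,wa\}.$$

Restrict to the event $\mathcal G=\{g(uv)\ge\frac12n^{-3\varepsilon}\}$ and to the event that both errors are below $n^{-1/4}$. By (10) and Markov's inequality this costs $O_*(n^{-3})$, because $\xi$, $c$ and $D$ are always $O_*(1)$. On these events, the ratio inside the average is $c(v)+O_*(n^{-1/2})$. By Hölder's inequality,
$$\langle\xi^2\mid\mathcal F_{t-\ell}\rangle=\mathbf 1_{\mathcal G}\,\Sigma(K_uV)/g(uv)^4+O_*(n^{-3/2})\quad\text{in }L^1. \tag{12}$$
The same argument, with $1/n$ in place of $VV^\dagger$, gives $c(uv)=c(v)+O_*(n^{-1/2})$ in $L^{24}$.

*Step 2: a rotated matrix.* Fix $u$, $v$ and any $V$ with $\|V\|_2\le1$. We claim that
$$\Sigma(K_uWV)=\frac bn\,Q(K_uWV)+O_*(n^{-3/2})\quad\text{in }L^2(dW), \tag{13}$$
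where
$$b=z(uv)^{-4}\big\langle c(v)\,z(uvw)^2z(uvwa)^2\,\tau(\Delta_{uvw,a}^2)\big\rangle_0^{w,a}.$$
Note that $b$ does not depend on $V$, $Y$ or $R$.

Put $G=V^\dagger V$ and $C=V(Y\operatorname{tr}G-\operatorname{tr}YG)V^\dagger$, so that $\operatorname{tr}C^2=Q_Y(G)$. For $i=(w,a)$, write $\Delta_i=\Delta_{uvw,a}$ and $x_i=\operatorname{tr}(\Delta_iWCW^\dagger)$. By (6), $V^\dagger W^\dagger E_xWV=z(x)G+O_*(n^{-1/2})$. Expanding around this value gives
$$D_{vw,a}(K_uWV)=z(uvw)z(uvwa)\,x_i+O_*(1/n),$$
$$Q(K_uWV)=z(uv)^4Q_Y(G)+O_*(n^{-1/2}).$$
Equation (6) also gives
$$\mathbb E_Wx_i^2=\frac{\tau(\Delta_i^2)Q_Y(G)}n+O_*(n^{-2}),\qquad\operatorname{Cov}(x_i^2,x_j^2)=\frac{2\tau(\Delta_i\Delta_j)^2Q_Y(G)^2}{n^2}+O_*(n^{-3}).$$
So (13) follows if, for each fixed $j$, the unbiased average of $\tau(\Delta_i\Delta_j)^2$ over $i$ is $O_*(1/n)$. We have
$$z(uvwa)\Delta_i=K_{uv}^\dagger K_w^\dagger\big(E_a-\varphi_{uvw}(E_a)\big)K_wK_{uv}.$$
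Lemma 2 with $A=K_{uv}K_{uv}^\dagger/n$ replaces $\varphi_{uvw}(E_a)$ by $\varphi_w(E_a)$, up to $O_*(n^{-1/2})$. Lemma 2 with $A=K_{uv}\Delta_jK_{uv}^\dagger/n$ then gives the required bound.

*Step 3: removing the rotation.* Let $\Sigma'$ and $Q'$ be the same polynomials for an $n\times2$ matrix $V'$, with $Y'=\operatorname{diag}(1,-1)$. Consider
$$P(V,V')=\big(\Sigma(V)Q'(V')-\Sigma'(V')Q(V)\big)^2 ,$$
which has degree $(16,16)$. The coefficient $b$ cancels, so (13) gives $\|\bar P\|=O_*(n^{-3})$. By Lemma 1, $\langle P(K_uV,K_uV')\rangle_0^u=O_*(n^{-3})$ for all $V$ and $V'$ of norm at most one.

Now let $\sqrt2\,V'$ be a Haar-random isometry. Then (13) holds for $V'$, and $Q'(K_uV')\ge z(uv)^4/4$ with probability at least $1/2$. Evaluate the identity
$$(\Sigma-bQ/n)\,Q'=(\Sigma Q'-\Sigma'Q)+(\Sigma'-bQ'/n)\,Q$$
at $(K_uV,K_uV')$, square it, and average over $V'$ and $u$. For every $v$ and every $V$ with $\|V\|_2\le1$, we obtain
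$$\Sigma(K_uV)=\frac bn\,Q(K_uV)+O_*(n^{-3/2}) \tag{14}$$
in $L^2$ of the unbiased law of $u$.

*Step 4: the rate.* Insert (14) into (12), and replace $c(v)$ by $c(uv)$ in $b$. This gives
$$\langle\xi^2\mid\mathcal F_{t-\ell}\rangle=\frac{b_0(uv)}n\,Q_Y(r_{t-\ell})+O_*(n^{-3/2}),\qquad b_0(uv)=\frac{\langle z(uvwa)\tau(\Delta^2_{uvw,a})\rangle_0^{w,a}}{z(uv)} .$$
By (11), we may replace $r_{t-\ell}$ by $r_{t-4\ell}$.

Given $\mathcal F_{t-4\ell}$, the record $uv$ has the Born law of $\mathcal T_1^\ell(\rho)$, where $\rho$ is the state at time $t-4\ell$. Both $\mathcal T_1$ and its adjoint fix the identity, so (b) gives $\|\mathcal T_1^\ell(\rho)-1/n\|_1\le n^{-9}$. For the state $1/n$, the Born average of $b_0$ is $\kappa_{3\ell}$, by (1). ∎

### 4.4. The Diffusion Limit

Let $f$ be a function on $R\times R$ density matrices whose derivatives up to order three are $O_*(1)$. Taylor's formula, the martingale property, (11) and Lemma 3 give, for $4\ell\le t\le n^2$,
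$$\big\langle f(r_{t+1})-f(r_t)-t_*^{-1}\mathcal Lf(r_t)\mid\mathcal F_{t-4\ell}\big\rangle=O_*(n^{-3/2})\quad\text{in }L^1. \tag{15}$$
Over $O(t_*)$ steps, these errors sum to $o(1)$.

Fix $R$. By (11), the largest increment up to time $O(t_*)$ is $O_*(n^{-1/4})$ in $L^4$. For a stopping time $\theta=O(t_*)$ and $h\le t_*$, we have
$$\langle\|r_{\theta+h}-r_\theta\|_2^2\rangle\le C_R\,h/t_*+o(1).$$
Indeed, the left side is a sum of mean squared increments, and the first $4\ell$ of them are negligible. For the others, the event $\{\theta+4\ell\le t<\theta+h\}$ belongs to $\mathcal F_{t-4\ell}$, so Lemma 3 applies.

Aldous's criterion [16] now gives tightness, with continuous limit points. By (15), every limit point solves the martingale problem for (3). Uniqueness proves (U1).

## 5. Dynamics of the Spectrum

We now recover the spectrum of $\rho_t$ from that of a large reference. After averaging over $V_0$, the record has the Born law of the state $1/n$. Hence $r_t$ and $\rho_t$ can be built from the same record $w$.

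Put $\varrho=E_w/(nz(w))$ and $\tilde G=nV_0^\dagger\varrho V_0$. Given $w$, the law of $V_0$ has density $\operatorname{tr}\tilde G$ with respect to Haar measure, and $r_t=\tilde G/\operatorname{tr}\tilde G$.

The nonzero eigenvalues of $\tilde G$ are those of $\sqrt\varrho\,(nV_0V_0^\dagger)\sqrt\varrho$. Under Haar measure, $nV_0V_0^\dagger$ has mean equal to the identity, and each entry has variance at most $1/R$. Working in an eigenbasis of $\varrho$, and using the Hoffman–Wielandt inequality, we find
$$\mathbb E\|\lambda(\tilde G)-\lambda(\varrho)\|_2^2\le1/R,\qquad\mathbb E(\operatorname{tr}\tilde G-1)^2\le1/R .$$
Moreover,
$$\operatorname{tr}\tilde G\;\|\lambda(r_t)-\lambda(\varrho)\|_2\le\|\lambda(\tilde G)-\lambda(\varrho)\|_2+|\operatorname{tr}\tilde G-1| .$$
It follows that, uniformly in $n$ and $t$,
$$\langle\|\lambda(r_t)-\lambda(\rho_t)\|_2\rangle\le2/\sqrt R . \tag{16}$$

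By (U1) and (16), the finite-dimensional laws of $\lambda^{(R)}$ form a Cauchy sequence for the Wasserstein distance on $\ell^2$. Those of $\lambda(\rho_{\lfloor st_*\rfloor})$ converge to their limit. This is (U2), with $\ell^2$ in place of $\ell^1$.

## 6. Entanglement Entropies

Convergence in $\ell^2$ does not control $S_1$: a mass $1/\log n$ spread over $n$ levels has entropy of order one. We exclude this by letting the reference grow with $n$.

For $128\le R\le n^\varepsilon$, take
$$f(r)=R\det(r+R^{-8})^{1/R}.$$
Then $f\le2$, and its first three derivatives are $O_*(1)$. With $C=r(r+R^{-8})^{-1}$, Itô's formula gives
$$\frac{\mathcal Lf}f=\frac{\operatorname{tr}(C-r\operatorname{tr}C)^2}{2R^2}-\frac{(\operatorname{tr}C)^2-2\operatorname{tr}rC^2+\operatorname{tr}r^2\operatorname{tr}C^2}{2R}\le2-\frac{(\operatorname{tr}C)^2}{2R}.$$
If at least half of the eigenvalues of $r$ exceed $R^{-8}$, then $\operatorname{tr}C\ge R/4$. Otherwise $f\le2R^{-3}$. In both cases,
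$$\mathcal Lf\le-\frac R{64}f+R^{-2}.$$
Equation (15) and Gronwall's inequality give, at $t=\lfloor st_*\rfloor$ with $s>0$,
$$\langle R\det(r_t)^{1/R}\rangle\le C_sR^{-3}. \tag{17}$$

Given $w$, the Born mean of $\det(r_t)^{1/R}$ is the Haar mean of $\det(\tilde G)^{1/R}$. In an ordered eigenbasis of $\varrho$, group the rows of $V_0$ into consecutive $R\times R$ blocks $V^{(j)}$. Minkowski's determinant inequality gives
$$\det(\tilde G)^{1/R}\ge\sum_{j\ge1}\lambda_{jR}(\varrho)\,\det\big(nV^{(j)\dagger}V^{(j)}\big)^{1/R}.$$
Write $V_0=R^{-1/2}X(X^\dagger X)^{-1/2}$, where $X$ is a standard complex Gaussian matrix with blocks $X_j$. The determinant on the right is $\det(X_j^\dagger X_j/R)/\det(X^\dagger X/n)$.

The mean logarithm of the denominator is at most 0. That of the numerator is at least $-C'R$, because $\det X_j^\dagger X_j$ is a product of Gamma variables of shapes $1,\dots,R$. By Jensen's inequality, each $R$-th root has mean bounded below by an absolute constant. Since $R\sum_j\lambda_{jR}\ge\sum_{\alpha\ge R}\lambda_\alpha$, (17) yields
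$$\Big\langle\sum_{\alpha\ge R}\lambda_\alpha(\rho_t)\Big\rangle\le C_sR^{-3}\qquad(R\le n^\varepsilon).$$

By monotonicity, the bound $C_sR^{-3\varepsilon}$ holds for all $R\le n$, so $\langle\sum_\alpha\alpha^{2\varepsilon}\lambda_\alpha\rangle$ is bounded. Using $\lambda^{1-\varepsilon}\le\alpha^{2\varepsilon}\lambda+\alpha^{-2+2\varepsilon}$, we conclude that
$$\limsup_n\,\langle\operatorname{tr}\rho_t^{1-\varepsilon}\rangle<\infty . \tag{18}$$

The ordered probability vectors with $\sum\lambda_\alpha^{1-\varepsilon}\le M$ form a compact subset of $\ell^1$, on which every $S_q$ with $q\ge1$ is continuous. This gives (U2) and the convergence in law in (U3). Finally, $S_q\le S_{1-\varepsilon}$, and (18) bounds an exponential moment of $S_{1-\varepsilon}$. All moments therefore converge, and Theorem 2 is proved.

## 7. The Fixed Hamiltonian

We now verify (a)–(c) for the model (5). Put $\Lambda=\max_a\|M_a\|$. As $n\to\infty$, the matrix $U$ tends in distribution to $e^{-i\delta x}$, where $x$ is semicircular and free from the $d\times d$ matrices. We mark quantities of this *free model* by a superscript $\infty$. The proof uses Lemmas 4–6 of the appendices.

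### 7.1. Relation to a Haar Unitary

The limiting eigenphase density of $U$, relative to the uniform one, has Fourier coefficients $J_1(2j\delta)/(j\delta)=O(|j\delta|^{-3/2})$ for $j\ne0$. It is therefore uniformly within $\eta=O(\delta^{-3/2})$ of 1.

The eigenvectors of $H$ are Haar distributed and independent of its eigenvalues. Replace the ordered eigenphases of $U$ by those of an independent Haar unitary. This produces a Haar unitary $U_0$ with
$$\|U-U_0\|\le2\pi\eta+o(1)\quad\text{in probability}. \tag{19}$$
In the free model, the distribution function of the eigenphases similarly gives a free Haar unitary within $2\pi\eta$ of $e^{-i\delta x}$.

The norm $\|\wedge^{j}\mathcal T\|$ of an exterior power is the product of the $j$ largest singular values, and it is submultiplicative. By Lemma 5, there is a fixed $T_1$ such that, for $U_0$ and with probability tending to one,
$$\|\wedge^{k!+1}\mathcal T_k^{T_1}\|\le1/4\qquad(k\le48).$$
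These norms are continuous in the unitary, uniformly in $n$. For large $\delta_0$, (19) gives the bound $1/2$ for $U$. By submultiplicativity, (b) holds for all $\ell\ge C_1\log n$, with $C_1$ independent of $\delta\ge\delta_0$.

### 7.2. Short Records

Take $C_1\log n\le\ell\le2C_1\log n$ and put $L=10C_1\log n$. Let $\varepsilon'\le\varepsilon/10$ be a small absolute constant. Choose $T_2$ such that
$$10C_1\log(3+\Lambda T_2)\le\varepsilon'T_2/2 .$$
Call a Hamiltonian *tame* if $\|K_v\|\le3+\Lambda T_2$ for all $|v|=T_2$. For a tame Hamiltonian and large $n$, we have $\|K_w\|\le n^{\varepsilon'}$ whenever $|w|\le L$.

Increase $\delta_0$ so that two further conditions hold. The first is $\|K_v^\infty\|\le2+\Lambda T_2$ for $|v|=T_2$, which is possible by Lemma 4(i). The second is $(1-\eta)^{13C_1}\ge e^{-\varepsilon'}$. Lemma 4(ii) and (1) then give
$$z^\infty(w)\ge n^{-\varepsilon'}\quad(|w|\le L),\qquad\kappa_{3\ell}^\infty\ge n^{-3\varepsilon'}\sum_ap_a\tau\big((M_a^2-1)^2\big).$$
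The last sum is positive because the measurement is informative.

By Lemma 6, with probability tending to one, $H$ is tame and
$$z(w)=z^\infty(w)+O(n^{-1/2}),\qquad\kappa_{3\ell}=\kappa_{3\ell}^\infty+O_*(n^{-1/2}). \tag{20}$$
Thus (a)–(c) hold for all these $\ell$ at once, on a set $\Omega_n$ whose probability tends to one.

### 7.3. The Purification Time

Apply Lemma 3 with $R=2$, $Y=\operatorname{diag}(1,-1)$ and $t=4\ell+4$, once with $\ell$ and once with $\ell+1$. By (11), $Q_Y$ equals $\frac12+O_*(n^{-1/2})$ in both cases. Comparing the two expressions for $\langle\xi^2\rangle$ and using (20), we find
$$\kappa^\infty_{3\ell+3}/\kappa^\infty_{3\ell}=1+O_*(n^{-1/2}).$$

The left side does not depend on $n$. Given a large $\ell$, choose $n$ with $\log n\sim2\ell/(3C_1)$. The error is then exponentially small in $\ell$, so $\kappa_{3\ell}^\infty$ converges to some $\kappa\in(0,\infty)$. By (20), $n/\kappa_{3\ell}\sim n/\kappa$ on $\Omega_n$. Theorem 2 now gives Theorem 1.

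## 8. Conclusions

We have shown that the DBM model of [1] describes a system with one fixed GUE Hamiltonian and one fixed informative measurement, repeated at any fixed interval $\delta\ge\delta_0$. The randomness of the outcomes suffices to produce the universal law, including that of the von Neumann entropy. The only non-universal number is the early growth rate (1) of the purity.

The threshold $\delta_0$ enters through the comparison (19) and the lower bounds of Lemma 4. We have not estimated it, and we do not know whether it is needed. In particular, continuous monitoring with a fixed Hamiltonian is not covered. Local Hamiltonians are not covered by Theorem 1 either, although Theorem 2 gives a sufficient condition for them in terms of short records.

## Appendix A. The Free Model

**Lemma 4.** *Let $\mathsf u$ be a unitary, free from the $d\times d$ matrices, whose spectral density relative to the uniform one is at least $1-\eta>0$. Put $K_a=M_a\mathsf u$, and let $|w|=t$.*

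*(i) If the density is uniform, then $z(w)=1$ and $\|K_w\|\le1+\Lambda t$.*

*(ii) In general, $z(w)\ge(1-\eta)^t$ and $z(wa)^2\tau(\Delta_{w,a}^2)\ge(1-\eta)^{2t+2}\,\tau((M_a^2-1)^2)$.*

Linear growth as in (i) is due to Kargin [17]; we include a short proof. Part (ii) adapts the classical Szegő lower bound for monic polynomials on the circle.

*Proof.* (i) The $L^2$ space of the free product is spanned by *reduced words*, in which nonzero powers of $\mathsf u$ alternate with traceless matrices. Let $\mathcal H_-$ be spanned by the words that begin with a negative power, and let $\mathcal H_+$ be its orthogonal complement.

If $\psi$ is a combination of words beginning with powers of $\mathsf u$, then $\|M_a\psi\|^2=\tau(M_a^2)\|\psi\|^2=\|\psi\|^2$. Hence $K_a$ maps $\mathcal H_+$ isometrically into itself, and $K_a^\dagger$ does the same on $\mathcal H_-$. The empty word lies in $\mathcal H_+$, which gives $z(w)=1$. Each $K_a$ is block triangular, with contractions on the diagonal and an off-diagonal block of norm at most $\Lambda$. This gives the norm bound.

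(ii) The *degree* of a reduced word is the sum of the absolute values of its exponents. Let $X$ have degree at most $j$, and let $X_j$ be its part of degree $j$. We claim that
$$\tau(X^\dagger X)\ge(1-\eta)^j\,\tau_{\rm unif}(X_j^\dagger X_j), \tag{21}$$
where the right side is computed with the uniform density.

For the actual density, let $\mathcal V_m$ be the orthogonal complement of the Laurent polynomials of degree below $m$ within those of degree at most $m$. The $L^2$ space is the orthogonal sum of alternating tensor products of the $\mathcal V_m$, $m\ge1$, and of the traceless matrices. Grade it by the sum of the indices $m$.

By induction on the degree, the component of $X$ of grade $j$ is obtained from $X_j$ by projecting each $\mathsf u^{\pm m}$ onto $\mathcal V_m$. For any lower-order terms,
$$\|c_+\mathsf u^m+c_-\mathsf u^{-m}+\text{lower order}\|_{L^2}^2\ge(1-\eta)(|c_+|^2+|c_-|^2).$$
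So each projection has squared singular values at least $1-\eta$. A word contains at most $j$ powers, which proves (21).

The element $K_w$ is homogeneous of degree $t$, and has $L^2$ norm one for the uniform density. The part of $z(wa)\Delta_{w,a}$ of degree $2t+2$ is $(\mathsf uK_w)^\dagger(M_a^2-1)(\mathsf uK_w)$. Its words are already reduced, so its squared $L^2$ norm for the uniform density is $\tau((M_a^2-1)^2)$. Now apply (21) to both. ∎

## Appendix B. Replicas of a Fixed Haar Unitary

**Lemma 5.** *Let $K_a=M_aU$, with $U$ Haar distributed. For each $k$ there is a fixed $T_1$ such that $\|\wedge^{k!+1}\mathcal T_k^{T_1}\|\le1/4$ with probability tending to one.*

We use two known results.

- Norms and normalized traces of fixed polynomials in $U$, $U^\dagger$ and the $M_a$ converge in probability to their free values [18].
- For $\pi\in S_N$ with $c$ cycles and $N^{7/2}=o(n^2)$, the Weingarten function is $n^{c-2N}\operatorname{M\ddot ob}(\pi)(1+O(N^{7/2}/n^2))$, uniformly in $\pi$. Here $|\operatorname{M\ddot ob}(\pi)|$ is the product of the Catalan numbers $\mathrm{Cat}_{j-1}$ over the cycle lengths $j$ [15, Theorem 1.1].

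Below, $C_k$ denotes constants that depend only on $k$, and $T$ is large but independent of $n$.

**Reduction.** Put $\mathcal S=\mathcal T_k^T$, $\Pi^\perp=1-\Pi$, $m=14k$ and $\mathcal A=(\mathcal S\Pi^\perp)^m\mathcal S$. We will show that, for every $\beta$ and all large $T$,
$$\|\mathcal A\|\le T^{-\beta}\quad\text{with probability tending to one}. \tag{22}$$

To see that this suffices, note that Lemma 4(i), [18] and (7) give $\|\mathcal S\|\le T^{C_k}$ and $\Pi\mathcal S^j\Pi=\Pi+o(1)$ for fixed $j$. Expanding $\Pi^\perp=1-\Pi$ then gives $\Pi\mathcal S(\Pi^\perp\mathcal S)^j\Pi=o(1)$ for $j\ge1$.

Insert $\Pi+\Pi^\perp$ between all the factors of $\mathcal S^{2m+1}$. Terms with a $\Pi^\perp$ between two $\Pi$'s are $o(1)$. Terms with $m$ consecutive $\Pi^\perp$'s contain $\mathcal A$. Up to $o(1)$, the remaining terms sum to
$$\Big(\sum_{i<m}(\mathcal S\Pi^\perp)^i\mathcal S\Big)\,\Pi\,\Big(\sum_{j<m}\mathcal S(\Pi^\perp\mathcal S)^j\Big),$$
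which has rank at most $k!$. Hence $\|\wedge^{k!+1}\mathcal S^{2m+1}\|\le T^{C_k-\beta}+o(1)$, and the lemma follows.

**Diagrams.** Inserting $\Pi$ amounts to replacing the next $U$ by an independent Haar matrix and averaging over it. Thus
$$\mathbb E\operatorname{Tr}(\mathcal A^\dagger\mathcal A)^p=\sum_J(-1)^{|J|}\,\mathbb E\Big\langle\big|\operatorname{tr}(K_{w_1}^\dagger K_{w_2}\cdots K_{w_{2p-1}}^\dagger K_{w_{2p}})\big|^{2k}\Big\rangle_0 . \tag{23}$$
The $w_i$ are independent records of length $(m+1)T$. A *position* is a pair $(i,t)$ of a record and a time. The $2pm$ positions with $t=T+1,2T+1,\dots,mT+1$ are *marks*. The sum runs over sets $J$ of marks, and each mark in $J$ carries its own Haar matrix. We will take $p=O(\log n)$.

Draw the $2k$ traces as circles. Their arcs alternate between unitary factors and *corners*, which are the deterministic matrices between two unitaries. The $4kp$ corners between different records are *junctions*. Every other corner is a single $M_a$. There are $N=2kp(m+1)T$ unitaries and $N$ adjoints, and hence $4N$ arcs.

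A term of the Weingarten formula is a *diagram* of $2N$ chords. They join the left and right endpoints of the unitaries to right and left endpoints of adjoints, respectively. Following arcs and chords alternately defines the *faces*. A face either consists of corners and contributes $n\tau(\text{their product})$, or consists of $2j$ unitary arcs and is a $j$-cycle of the Weingarten permutation.

Up to a factor $1+O(N^5/n^2)$, the weight of a diagram is
$$n^\chi\operatorname{M\ddot ob}\prod_{\text{corner faces}}\tau(\cdots),\qquad\chi=\#\text{faces}-2N, \tag{24}$$
which does not depend on $J$. Call a diagram *closed* at a mark if it joins the unitaries at that position only to one another. A diagram occurs in the term $J$ exactly when it is closed at every mark of $J$. So if it is closed at some mark, its leading weights (24) cancel in (23).

By Euler's formula, a connected component of genus $g$ with $b$ circles contributes $2-2g-b$ to $\chi$. Therefore $h:=2k-\chi\ge0$. Moreover, $\chi>0$ forces some circle to be joined only to itself.

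**Counting.** Call an arc *regular* if it lies in a face of length two that contains no junction. Faces of length one occur only at junctions, and $\sum_{\rm faces}(\text{length}-2)=-2\chi\le2h$. The faces of length at least three thus contain at most $3(4kp+2h)$ arcs. Hence the set $I$ of irregular arcs satisfies
$$|I|\le j_h:=20kp+6h .$$
A regular corner face has $|\tau(M_aM_b)|\le1$. So (24) is at most $n^\chi C^{|I|}$ in absolute value, with $C$ depending on $\Lambda$.

Deleting $I$ cuts the circles into $|I|$ runs of endpoints. The chords map each run onto another run, in reverse order. Contracting the runs gives a pairing of $|I|$ points with the same $\chi$. This pairing and $I$ determine the diagram.

To count such pairings, let $X$ be a normalized GUE matrix of size $4N\ge|I|$, and let $l_i$ be the number of points on circle $i$. Wick's formula gives
$$\sum_{\text{pairings}}(4N)^\chi=\mathbb E\prod_{i=1}^{2k}\operatorname{tr}X^{l_i}\le(4N)^{2k}\,\mathbb E\|X\|^{|I|}\le(4N)^{2k}C^{|I|}.$$
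So at most $(4N)^hC^{|I|}$ pairings have a given $h$. The number of possible sets $I$ is at most $T^{j_h}(1+1/T)^{4N}$. For large $T$, the bounds $n^\chi C^{|I|}$ for all diagrams with a given $h$ therefore sum to at most
$$n^{2k}\,T^{C_kp}\,(NT^7/n)^h. \tag{25}$$

**Averaging the outcomes.** The $M_a$ are not all proportional, since the measurement is informative. By the Cauchy–Schwarz inequality,
$$\vartheta:=\sum_{a,b}p_ap_b|\tau(M_aM_b)|<1 .$$
Call a regular corner face *mismatched* if its two corners have different positions. Suppose that $h\le p$, so that $|I|\le26kp$. We claim that there are at least $pT/4$ mismatched faces if $\chi>0$, and also if the diagram is closed at no mark.

If $\chi>0$, take a circle joined only to itself. Each position occurs on it once, so all its regular corners are mismatched. There are more than $pT/2$ of them.

Suppose instead that no mark is closed. Around each of the $28kp$ marks, take the window of times within $T/3$ of it. These windows are disjoint, so at least $p$ of them contain no irregular arc on any circle. At such a mark $(i,t)$, some chord leads to a position $(i',t')\ne(i,t)$. On the circle where this chord starts, the whole window lies in one run. Its positions $(i,t+e)$ are thus joined to $(i',t'+e)$, and at least $T/2$ corners are mismatched. This proves the claim.

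Each position occurs in at most $2k$ faces. We can therefore select $pT/(16k)$ mismatched faces with no position in common. Their outcomes are independent, so averaging gains a factor $\vartheta^{pT/(16k)}$.

**Summation.** We split the diagrams into three classes: those with $h>p$, those covered by the claim, and the rest. The rest have $\chi\le0$ and a closed mark, so only their relative error $O(N^5/n^2)$ survives in (23). The $2^{2pm}$ choices of $J$ are absorbed in $T^{C_kp}$. By (25), for large $n$,
$$\mathbb E\|\mathcal A\|^{2p}\le T^{C_kp}\Big[n^{2k}(NT^7/n)^p+n^{2k}\vartheta^{pT/(16k)}+n^{-1}\Big].$$

Put $\beta'=C_k+2\beta+1$ and $p=\lfloor\log n/(\beta'\log T)\rfloor$, so that $T^{\beta'p}\le n\le T^{2\beta'p}$. Take $T$ so large that $T^{4k\beta'}\vartheta^{T/(16k)}\le T^{-\beta'}$. Each term in the bracket is then at most $T^{-\beta'p}$ for large $n$. By Markov's inequality, (22) fails with probability at most $3T^{-p}\to0$. ∎

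## Appendix C. Finite-Size Corrections

**Lemma 6.** *In the setting of Section 7.2, with probability tending to one, $H$ is tame and*
$$|\tau(E_wE_{w'})-\tau(E^\infty_wE^\infty_{w'})|\le n^{-1/2}\qquad\text{for all }|w|,|w'|\le L .$$

Taking $w'$ empty gives the estimate for $z(w)$. Together with (1), this gives (20).

*Proof.* Put $F=\tau(E_wE_{w'})$. We compare the sizes $N/2$ and $N$, for $N=2n,4n,\dots$, by an interpolation of Guerra–Toninelli type [19]. Let
$$H_\theta=\sqrt\theta\,H_N+\sqrt{1-\theta}\,(H'\oplus H''),\qquad0\le\theta\le1,$$
where $H_N$, $H'$ and $H''$ are independent GUE matrices of sizes $N$, $N/2$ and $N/2$. The $M_a$ act identically on the two blocks.

As $N\to\infty$, $H_\theta$ becomes semicircular and free from the $d\times d$ matrices. Norms of matrix-coefficient polynomials in independent GUE matrices converge to their free values [20]. Approximating the exponential by polynomials, we see that $\max_{|v|=T_2}\|K_v\|$ converges in probability to a limit at most $2+\Lambda T_2$. By continuity, the convergence is uniform in $\theta$.

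This maximum is a Lipschitz function of $H_\theta$. By Gaussian concentration, $H_\theta$ is tame except with probability $e^{-cN}$, and the same holds for $H$ at size $n$. For a tame Hamiltonian, every product of cyclically consecutive factors of $E_wE_{w'}$ has norm at most $n^{C\varepsilon'}$, with $C$ absolute. Without tameness it is bounded by a fixed power of $n$, so the exceptional events are negligible in all the means below.

*The mean.* Let $\zeta=1\oplus(-1)$. The entries of $H_\theta$ have variances $(1+(1-\theta)\zeta_{ii}\zeta_{jj})/N$. Gaussian integration by parts and Duhamel's formula express $\frac d{d\theta}\mathbb EF$ as a sum of $O(L^2)$ integrals, over bounded domains, of terms
$$O(\delta^2)\;\mathbb E[\tau(\zeta A)\,\tau(\zeta B)].$$
Here $A$ and $B$ are products of consecutive factors, possibly with partial time evolutions at their ends.

Exchanging the blocks preserves the law and reverses $\zeta$, so both traces have mean zero. By the Gaussian Poincaré inequality, each has variance at most $n^{C\varepsilon'}N^{-2}$. The means of $F$ at sizes $N/2$ and $N$ thus differ by at most $n^{C\varepsilon'}N^{-2}$, with a larger $C$. Summing over $N$ gives
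$$|\mathbb EF-F^\infty|\le n^{C\varepsilon'-2}.$$

*The fluctuations.* Telescoping the product shows that $F$ is Lipschitz on the tame Hamiltonians, with constant $n^{C\varepsilon'-1/2}$ for the norm $\|\cdot\|_2$. Gaussian concentration, applied to a bounded Lipschitz extension, gives
$$\mathbb P\big(|F-\mathbb EF|>\tfrac12n^{-1/2}\big)\le e^{-\sqrt n}$$
for small $\varepsilon'$ and large $n$. The number of pairs $(w,w')$ is polynomial in $n$, so a union bound completes the proof. ∎
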